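# Spectral Limits of Linear Time-Invariant Weight Balancing over Unknown Digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A weighted digraph is balanced when every node sends out as much weight as it receives. Charalambous and Hadjicostis balance any strongly connected digraph with a linear iteration in which each node stores one number. We bound what can be gained from additional memory, vector messages and coefficients of either sign. We consider all finite-dimensional linear time-invariant protocols with fixed message length that are stable, and produce positive balanced weights, on strongly connected digraphs of every size. Speed is measured by the spectral gap of the update matrix.

Suppose first that, as in the original iteration, each node ends with equal weights on its outgoing links. We prove that on every $n$-node digraph the gap is at most $2N/K$, where $N$ is the total number of states and $K$ is Kemeny's constant of the simple random walk. Consequently, on each individual digraph, no such protocol improves on the original iteration with gains $1/2$ by more than a factor $4nN$. With polynomially many states, the best worst-case gap is $1/\lfloor n/2\rfloor!$ up to polynomial factors.

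When unequal outgoing weights are allowed, every protocol with $b$ numbers per message still has gap at most $q^{-n/(1300b^3)}$ on infinitely many networks with degrees at most $q$. This holds for each $q\ge2$ and any finite amount of memory.

## I. Introduction

Many coordination tasks in multi-agent systems run over one-way communication links. A standard prerequisite is a set of link weights that balances the digraph, since the usual consensus dynamics then preserve the average of the initial values [2]. Such weights are hard to obtain locally, because a node may hear about the effect of its choices only after the information has travelled around a directed cycle.

In [1, Algorithm 1], each node places one common weight on its outgoing links and repeatedly moves it toward the value that would cancel its imbalance. The weights obey a linear recursion, and convergence is governed by the largest modulus $\delta(P)$ among the eigenvalues of the update matrix $P$ other than one. Other approaches use nonlinear operations, such as comparisons [3], rounding [4], quantization [5], or rank tests on stored observations [6]. It is natural to ask whether a richer *linear* design could be much faster than the one in [1].

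Known lower bounds do not answer this question. For example, [7] gives a quadratic bound for averaging with one state per node and points to memory as the way around it, whereas [8] and [9] allow memory but prescribe how the nodes are coupled. Random walks on digraphs can be very slow, and their stationary probabilities can differ by a factorial ratio [10]. However, a general linear protocol need not be nonnegative or conserve any quantity from step to step, and it has no evident relation to a random walk.

In this paper we show that such a relation is forced. Our only structural assumptions are that the nodes are finite-dimensional linear time-invariant systems with a common message length, and that they are stable and correct on digraphs of all sizes. If the limiting outgoing weights of each node are equal, the protocol must contain the simple random walk, in the spirit of the internal model principle [11]. We deduce that the iteration of [1] is optimal on every digraph, up to a factor polynomial in the numbers of nodes and states. Without the equal-weights assumption, we prove an exponential worst-case bound. To the best of our knowledge, these are the first such bounds for weight balancing with unrestricted finite memory. Like the rate in [1], they concern the slowest mode of the update matrix, which a particular initial state need not excite.

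Section II collects notation and facts about Markov chains. Section III defines the class of protocols and derives its basic properties. Sections IV and V treat equal and arbitrary outgoing weights, respectively, each with an example. Section VI compares the results with earlier work, and Section VII concludes.

## II. Notation and Preliminaries

The spectrum of a matrix $M$, counted with multiplicity, is $\sigma(M)$, and its spectral radius is $\rho(M)$. For a real matrix with $\rho(M)\le1$, define
$$
\delta(M)=\max\{|\lambda|:\lambda\in\sigma(M),\ \lambda\ne1\},\qquad 
\gamma(M)=1-\delta(M),\qquad 
K(M)=\sum_{\lambda\in\sigma(M),\,\lambda\ne1}\frac1{1-\lambda},
$$
where $\max\emptyset=0$. We call $\gamma(M)$ the *gap*. When it is small, it agrees to first order with the rate $R_\infty(M)=-\ln\delta(M)$ of [1].

The spectral radius of an analytic matrix function obeys the maximum principle. This follows from the scalar principle and the formula $\rho(M)=\limsup_l|\operatorname{tr}M^l|^{1/l}$. We write $\mathbb H$ for the open right half-plane and $\operatorname{Res}$ for the residue at $z=1$. The transform of a sequence is $\hat y(z)=\sum_{k\ge0}y[k]z^{-k-1}$. If $\hat y$ is rational and $y[k]$ converges, the limit is $\operatorname{Res}\hat y$.

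Let $\mathcal G(\mathcal V,\mathcal E)$ be a strongly connected digraph with $n\ge2$ nodes and out-degrees $\mathcal D_j^+$. Its *simple random walk* has the column stochastic matrix $Q$, where $Q_{ji}=1/\mathcal D_i^+$ for each link from $v_i$ to $v_j$. *Kemeny's constant* of $\mathcal G$ is $K_{\mathcal G}=K(Q)$.

We use four facts about an irreducible Markov chain on $n$ states with matrix $Q$ and stationary distribution $\pi$. Let $t_{ij}$ be the mean time to reach $j$ from $i$, with $t_{ii}=0$. For $i\ne j$, let $p_{ij}$ be the probability that the chain started at $i$ visits $j$ before returning to $i$.

- **(M1)** $K(Q)=\sum_j\pi_jt_{ij}$ for every $i$ [12].
- **(M2)** $t_{ij}+t_{ji}=1/(\pi_ip_{ij})$ [13, Ch. 2].
- **(M3)** Every eigenvalue $\lambda\ne1$ satisfies $|1-\lambda|\ge1/K(Q)$ [14].
- **(M4)** Every eigenvalue satisfies $\operatorname{Re}(1-\lambda)\ge|1-\lambda|\sin(\pi/n)$ [15].

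By (M1), $K(Q)=\sum_{i<j}\pi_i\pi_j(t_{ij}+t_{ji})$. By (M2), each summand equals both $\pi_j/p_{ij}$ and $\pi_i/p_{ji}$. Therefore
$$
\max(p_{ij},p_{ji})\ge p\ \text{ for all }i\ne j\quad\Longrightarrow\quad K(Q)\le\sum_{i<j}\frac{\pi_i+\pi_j}{p}=\frac{n-1}{p}. \tag{1}
$$

## III. Problem Formulation

### A. Linear protocols

Each link carries a message $y[k]\in\mathbb R^b$. Its first entry, written $c^Ty[k]$, is the current weight of the link. A *rule* $\tau$ for a node with in-degree $p$ and out-degree $q$ is a real system of any finite dimension,
$$
x[k+1]=A_\tau x[k]+\sum_{i=1}^pB_{\tau,i}\,y_i^-[k],\qquad y_o^+[k]=C_{\tau,o}\,x[k]\quad(1\le o\le q),
$$
together with an initial state. Here $y_i^-$ and $y_o^+$ are the incoming and outgoing messages. Constant terms can be included through constant states.

A *protocol* with degree bound $\Delta\in\{2,3,\dots,\infty\}$ is a set of rules with a common $b$, containing at least one rule for each pair $1\le p,q\le\Delta$. A *network* is a strongly connected digraph in which each node has numbered its links and selected a rule that fits its degrees. The stacked state, of dimension $N$, evolves as
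$$
x[k+1]=Px[k],\qquad P=A+BC.
$$
The matrix $A$ is block diagonal, $C$ maps states to messages, and $B$ maps messages to states.

**Definition 1.** A protocol is *admissible* if, on every network,

1. the powers of $P$ are bounded (the bound may depend on the network), and
2. the weights converge to positive values that balance the digraph.

An admissible protocol is *uniform* if the limiting weights on the outgoing links of each node are always equal.

Algorithm 1 of [1] is the uniform protocol with $b=1$ and rules
$$
x[k+1]=(1-\beta)x[k]+\frac\beta q\sum_iy_i^-[k],\qquad y_o^+[k]=x[k],\qquad x[0]=1,\qquad 0<\beta<1.
$$
When all nodes use the same $\beta$, its matrix $P^{(\beta)}$ is similar to $(1-\beta)I+\beta Q$. Our goal is to bound $\gamma(P)$ from above, first for all uniform protocols and then for all admissible ones.

### B. Lifts and fragments

Fix an admissible protocol. For complex link multipliers $\zeta=(\zeta_e)$, put $Z=\operatorname{diag}(\zeta_eI_b)$ and $P(\zeta)=A+BZC$.

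We use the standard voltage construction [16]. Given integers $k\geq1$ and $(g_e)$, the *lift* has nodes $(v_j,t)$ for $t\in\mathbb Z_k$. A link $e$ from $v_i$ to $v_j$ gives a link from $(v_i,t+g_e)$ to $(v_j,t)$ for each $t$. Rules and link numbers are inherited. Every link of the lift lies on a directed cycle, so the lift is a disjoint union of networks. If $\omega^k=1$, the states $x_{(j,t)}=\omega^tx_j$ form an invariant subspace, on which the lifted matrix acts as $P(\zeta)$ with $\zeta_e=\omega^{g_e}$.

This has two consequences.

- We may allow self-loops and parallel links in auxiliary networks. Values $g_e$ that are distinct and nonzero modulo $k$ remove them, and every copy of a node follows the trajectory of the original.
- The powers of $P(\zeta)$ are bounded whenever all the $\zeta_e$ are roots of unity.

Setting $\zeta_e=0$ *cuts* the link $e$. Let $\zeta\in\{0,1\}^{\mathcal E}$, let $\mathcal E_0$ be a set of cut links, and let $B_0,C_0$ be the corresponding parts of $B,C$. The *return matrix* of $\mathcal E_0$ is $F(z)=C_0(zI-P(\zeta))^{-1}B_0$. It satisfies
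$$
\det(zI-P(\zeta)-\omega B_0C_0)=\det(zI-P(\zeta))\det(I-\omega F(z)). \tag{2}
$$

**Lemma 1.** *On every network:*

*(a) $\rho(P(\zeta))\le1$ whenever all $|\zeta_e|\le1$.*

*(b) Every return matrix satisfies $\rho(F(z))\le1/|z|$ for $|z|>1$.*

*(c) For $\zeta\in\{0,1\}^{\mathcal E}$, the matrix $(zI-P(\zeta))^{-1}$ has at most a simple pole at $z=1$.*

*Proof.* (a) The bound holds at roots of unity. It extends to the torus by continuity and to the polydisc by the maximum principle.

(b) By (a) and (2), $\det(I-\omega F(z))\ne0$ for $|\omega|\le1<|z|$, so $\rho(F(z))<1$. The function $C_0(I-uP(\zeta))^{-1}B_0=F(1/u)/u$ is analytic for $|u|<1$. Its spectral radius is at most $1/r$ on the circle $|u|=r<1$, and hence inside it. Let $r\to1$.

(c) Let $\mathcal E_0$ contain all the cut links. The adjugate of $zI-P(\zeta)-\omega B_0C_0$ is a polynomial in $\omega$ of degree less than $N$. Averaging it over the $N$th roots of unity and using (2) gives
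$$
(zI-P(\zeta))^{-1}=\frac1N\sum_{\omega^N=1}\det(I-\omega F(z))\,\big(zI-P(\zeta)-\omega B_0C_0\big)^{-1}.
$$
As $z\downarrow1$, the determinants are bounded by (b). The inverses on the right are $O(1/(z-1))$, since they are resolvents of matrices with bounded powers. ∎

In particular, the return matrix of a single link satisfies
$$
(s/2)^b\le|\det(I-\omega F(1+s))|\le2^b\qquad(0<s\le1,\ |\omega|\le1). \tag{3}
$$

Nodes with degrees $(1,1)$, $(1,2)$ and $(2,1)$ are called *relays*, *forks* and *merges*. We fix one rule for each. A *fragment* is a collection of nodes with some links among them, in which every node can be reached from a free input and can reach a free output. Any fragment can be completed to a network by merging all its outputs and then forking to all its inputs.

Each message in a fragment has the form $H\hat y+g$, where $\hat y$ is the input, $H$ is a transfer matrix and $g$ is the response to the initial states. By Lemma 1(c), $H$ and $g$ have at most simple poles at $z=1$. The same is true of every message in a network.

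For a message $\hat y=y_{-1}(z-1)^{-1}+y_0+\cdots$, define its *signature* to be
$$
(1,y_{-1},y_0)\in\mathbb R^m,\qquad m=2b+1.
$$
With the same notation for the Laurent coefficients of $H$ and $g$,
$$
\operatorname{Res}c^T(H\hat y+g)=c^T(g_{-1}+H_0y_{-1}+H_{-1}y_0). \tag{4}
$$
Thus *each limiting weight in a fragment with one input is a fixed linear functional of the input signature*. The dimension $m$ depends neither on the fragment nor on the memory of its nodes.

## IV. Protocols with Equal Outgoing Weights

### A. Derivation of the bound

Throughout this subsection the protocol is uniform. We first locate the random walk inside the protocol, and then compare eigenvalues.

A *route* $\alpha$ is a finite, possibly empty, sequence of triples $(\tau,i,o)$, each consisting of a rule, an input number and an output number. Let $T_\alpha(z)$ be the product, from right to left, of the matrices $C_{\tau,o}(zI-A_\tau)^{-1}B_{\tau,i}$. This is a transfer matrix of a path fragment, so it has at most a simple pole at $z=1$. Let $\theta_\alpha$ be the product of the reciprocal out-degrees along $\alpha$.

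**Lemma 2.** *There is a rational vector $d(z)$, with a pole of order at most two at $z=1$, such that $\operatorname{Res}c^TT_\alpha d=\theta_\alpha$ for every route $\alpha$.*

*Proof.* For each $\alpha$ we build two acyclic fragments with one input, called *probes*. In $X_{\alpha,1}$, the input enters a fork. The first output of this fork feeds a path of new nodes that follows $\alpha$. Its second output is split by further forks to feed all other inputs of those nodes, and is left free if there are none. The probe $X_{\alpha,2}$ has one more fork just before the path. The first output of this extra fork feeds the path, and its second output is free.

For a probe $X$ with input $\hat y$, let $W_X(\hat y)$ be the residue of the first entry of the message at the end of the path. Let $f_X$ be the weight at that place when a unit weight enters $X$ and every node divides its incoming weight equally. The side inputs of the path are the same in both probes, so
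$$
f_{X_{\alpha,1}}-f_{X_{\alpha,2}}=\theta_\alpha/4,\qquad 
W_{X_{\alpha,1}}(\hat y)-W_{X_{\alpha,2}}(\hat y)=\operatorname{Res}c^TT_\alpha(\hat y'-\hat y''). \tag{5}
$$
Here $\hat y'$ and $\hat y''$ are the responses to $\hat y$ after one and two forks. They do not depend on $\alpha$.

Call $W_X(\hat y)-f_X\operatorname{Res}c^T\hat y$ the *defect* of $X$ at $\hat y$. By uniformity, the defect is zero if $X$ is part of a network and $\hat y$ is the message it receives there. Because of feedback, that message depends on $X$. We now find one message at which all probes have zero defect.

Fix a tree of forks with one input and $m+1$ outputs. If a probe $X$ is attached to output $i$, then by (4) its defect is a linear functional $\ell_{i,X}$ of the signature at the root. Choose probes $X^1,\dots,X^{m+1}$ that maximize the dimension of the span of the functionals $\ell_{i,X^i}$. These $m+1$ functionals are dependent, so some $\ell_{i,X^i}$ lies in the span of the others. By maximality, $\ell_{i,X}$ lies in that span for *every* probe $X$.

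Attach the chosen probes and merge all free outputs back into the root. In the resulting network, the root signature is annihilated by every $\ell_{j,X^j}$, and hence by every $\ell_{i,X}$. Let $\hat y$ be the message on output $i$ of the tree. Every probe has zero defect at $\hat y$, and $w=\operatorname{Res}c^T\hat y$ is positive. By (5), the vector $d=4(\hat y'-\hat y'')/w$ has the required residues. Its pole has order at most two, since $\hat y$ and the transfer matrices involved have at most simple poles. ∎

Now fix a network and put $T(z)=C(zI-A)^{-1}B$. Let $Q_{\mathcal E}$ be the matrix of the random walk on links. Its entry $(e',e)$ is $1/\mathcal D_j^+$ if $e$ enters $v_j$ and $e'$ leaves $v_j$, and is zero otherwise. The matrices $Q_{\mathcal E}$ and $Q$ are products of the same two rectangular matrices in opposite orders. Hence $\det(I-vQ_{\mathcal E})=\det(I-vQ)$.

**Lemma 3.** *The polynomial $\Psi(v)=\lim_{z\to1}\det(I-vT(z))$ exists and is divisible by $\det(I-vQ)$.*

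*Proof.* We have $\det(I-\omega ZT(z))=\det(zI-P(\omega\zeta))/\det(zI-A)$. Lemma 1(a) therefore gives $\rho(ZT(z))\le1$ for $|z|>1$ and $|\zeta_e|\le1$. So $\det(I-ZT(z))$ is bounded there. By Cauchy's estimates, its coefficients as a polynomial in $\zeta$ are bounded for $|z|>1$. They are rational in $z$, and hence regular at $z=1$. Let $\widetilde\Psi(\zeta)$ be the polynomial obtained at $z=1$.

Fix any complex $\zeta$, and put $M(z)=ZT(z)$ and $M_0=\operatorname{diag}(\zeta_e)Q_{\mathcal E}$. Let $\Theta$ be the linear map that replaces each $b\times b$ block $Y$ of a matrix by $\operatorname{Res}c^TYd$. Expanding powers as sums over walks shows that every $M^l$ has at most a simple pole at $z=1$. By Lemma 2, the same expansion gives
$$
\Theta(M^l)=M_0^l\qquad(l\ge0).
$$

The coefficients of $\chi(z,X)=\det(XI-M(z))$ are regular at $z=1$. Thus $\chi(1,X)=\chi(z,X)+(z-1)r(z,X)$, where $r$ is a polynomial in $X$ with regular coefficients. By the Cayley–Hamilton theorem,
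$$
\chi(1,M)^3=(z-1)^3\,r(z,M)^3.
$$
The matrix $r(z,M)^3$ is a combination of powers of $M$ with regular coefficients, so it has at most a simple pole. The right side therefore vanishes to order at least two, and $\Theta$ sends it to zero. Hence $\chi(1,M_0)^3=0$. If $M_0$ has the eigenvalue one, it follows that $\widetilde\Psi(\zeta)=\chi(1,1)=0$.

We have shown that $\widetilde\Psi$ vanishes on the zero set of $\det(I-\operatorname{diag}(\zeta_e)Q_{\mathcal E})$. This determinant has degree at most one in each variable, so it has no repeated factor. By the Nullstellensatz, it divides $\widetilde\Psi$. Set all $\zeta_e=v$. ∎

Lemma 3 varies the link gain with $z$ fixed at one, whereas the eigenvalues of $P$ are found by varying $z$ with the gain fixed at one. The next lemma connects the two. It uses the standard logarithmic-derivative argument for polynomials with the half-plane property (see [17]).

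For a real polynomial $p(t)=p_\mu t^\mu+p_{\mu+1}t^{\mu+1}+\cdots$ with $p_\mu\ne0$, put
$$
\kappa(p)=p_{\mu+1}/p_\mu=\sum_{t_i\neq0}\operatorname{Re}(-1/t_i),
$$
where the $t_i$ are the roots of $p$. This quantity is additive under products. If $p$ has no zeros in $\mathbb H$, every term of the sum is nonnegative.

**Lemma 4.** *Let $f(x,y)$ be a real polynomial with no zeros in $\mathbb H^2$, and suppose that $f(0,\cdot)\not\equiv0$. Then $f(0,\cdot)$ has no zeros in $\mathbb H$, and $\kappa(f(t,t))\ge\kappa(f(0,t))$.*

*Proof.* The first claim follows from Hurwitz's theorem. Write $f=f_\mu+f_{\mu+1}+\cdots$ in homogeneous parts, with $f_\mu\not\equiv0$. Since $f_\mu=\lim_{\epsilon\downarrow0}\epsilon^{-\mu}f(\epsilon x,\epsilon y)$, Hurwitz's theorem also shows that $f_\mu$ has no zeros in $\mathbb H^2$. Therefore
$$
k(s)=\kappa(f(st,t))=f_{\mu+1}(s,1)/f_\mu(s,1)
$$
is smooth for $s>0$.

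For $y\in\mathbb H$, the roots of $f(\cdot,y)$ lie outside $\mathbb H$. Thus $\operatorname{Re}(\partial_xf/f)\ge0$ on $\mathbb H^2$. For fixed $s>0$ and $t\to0$,
$$
\frac{\partial_xf}{f}(st,t)=\frac1t\,\frac{\partial_sf_\mu(s,1)}{f_\mu(s,1)}+k'(s)+O(t).
$$
By continuity, the real part is nonnegative also for small imaginary $t\neq0$. For such $t$ the first term is imaginary. Hence $k'(s)\ge0$.

As $s\downarrow0$, the nonzero roots of $f(0,t)$ are limits of roots of $f(st,t)$, with multiplicity. The remaining roots contribute nonnegative terms to $k(s)$. It follows that $k(1)\ge\lim_{s\downarrow0}k(s)\ge\kappa(f(0,t))$. ∎

**Proposition 1.** *Consider any network of a uniform admissible protocol, with digraph $\mathcal G$, $n$ nodes and $N$ states. Let $\nu$ be the multiplicity of the eigenvalue one of $P$. Then*
$$
K(P)+\frac\nu2\ \ge\ K_{\mathcal G}-(n-1),\qquad\text{and}\qquad\gamma(P)\le\frac{2N}{K_{\mathcal G}}. \tag{6}
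$$

*Proof.* Let
$$
\Phi(u,v)=\det(I-uA-vBC)=\det(I-uA)\det\big(I-(v/u)T(1/u)\big).
$$
By Lemma 1(a),(b), with all links cut, $\Phi$ has no zeros for $|u|,|v|<1$. Let $r$ be the multiplicity of the eigenvalue one of $A$. By Lemma 3, $\Phi(u,v)/(1-u)^r$ tends to a nonzero multiple of $\Psi(v)$ as $u\to1$. In particular, this quotient is a polynomial.

The map $u(x)=(1-x)/(1+x)$ sends $\mathbb H$ onto the unit disc. Since $\Psi(0)=1$, the polynomial
$$
f(x,y)=x^{-r}(1+x)^N(1+y)^N\,\Phi(u(x),u(y))
$$
satisfies the hypotheses of Lemma 4. On the diagonal,
$$
f(t,t)=t^{-r}(1+t)^N\prod_{\lambda\in\sigma(P)}\big((1-\lambda)+(1+\lambda)t\big),
$$
so that
$$
\kappa(f(t,t))=N+\sum_{\lambda\in\sigma(P),\,\lambda\ne1}\frac{1+\lambda}{1-\lambda}=2K(P)+\nu.
$$

On the other hand, $f(0,t)$ is a nonzero multiple of $(1+t)^N\Psi(u(t))$, and $\deg\Psi\le N$. By Lemma 3, $f(0,t)$ is divisible by the product of $(1-\lambda)+(1+\lambda)t$ over the nonzero eigenvalues of $Q$. The quotient is real and has no zeros in $\mathbb H$. Therefore
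$$
\kappa(f(0,t))\ge\sum_{\lambda\in\sigma(Q),\,\lambda\ne0,1}\Big(1+\frac{2\lambda}{1-\lambda}\Big)\ge2\big(K_{\mathcal G}-(n-1)\big).
$$
Lemma 4 now gives the first inequality in (6).

For the second, we may assume $\gamma(P)>0$. Then $K(P)+\nu/2\le N/\gamma(P)$. Every node needs a state in order to produce a positive weight, so $n\le N$. Hence $K_{\mathcal G}\le N/\gamma(P)+n\le2N/\gamma(P)$. ∎

**Proposition 2.** *On every strongly connected digraph, $\gamma(P^{(1/2)})\ge1/(2nK_{\mathcal G})$. Consequently, every network of a uniform admissible protocol on that digraph satisfies*
$$
\gamma(P)\le4nN\,\gamma(P^{(1/2)}).
$$

*Proof.* Let $\lambda\ne1$ be an eigenvalue of $Q$. Since $|\lambda|\le1$, we have $|1-\lambda|^2\le2\operatorname{Re}(1-\lambda)$. Using this, (M4), (M3) and $\sin(\pi/n)\ge2/n$,
$$
1-\Big|\frac{1+\lambda}2\Big|\ge\frac12\Big(1-\Big|\frac{1+\lambda}2\Big|^2\Big)\ge\frac{\operatorname{Re}(1-\lambda)}4\ge\frac1{2nK_{\mathcal G}}.
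$$
The second claim follows from (6). ∎

**Remark 1.** For Algorithm 1 with a common gain $\beta$, we have $K(P^{(\beta)})=K_{\mathcal G}/\beta$ and $\nu=1$. Letting $\beta\to1$ shows that the first inequality in (6) is sharp on every digraph, up to an additive term $n$.

### B. Illustrative Example

A *ladder* of length $l$ has nodes $u_1,\dots,u_l$. Node $u_i$ has backward links to $u_1,\dots,u_{i-1}$ and a forward link to $u_{i+1}$. This is the pattern of the extremal digraphs in [10]. Put $h=\lfloor n/2\rfloor$. The *double ladder* consists of ladders of lengths $h$ and $n-h$, where the last forward link of each leads to the first node of the other.

**Proposition 3.** *Let $n\ge4$. On the double ladder, every uniform admissible protocol with $\Delta=\infty$ has $\gamma(P)\le8N/h!$. On every strongly connected digraph with $n$ nodes and out-degrees at most $q$,*
$$
\gamma(P^{(1/2)})\ge\frac1{4n^2\min(h!,\,q^h)}.
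$$

*Proof.* In a ladder of length $l\geq2$, let $g_i$ be the probability that the walk from $u_i$ leaves the ladder before it is at $u_1$. Thus $g_1=0$ and $g_{l+1}=1$. For $2\le i\le l$ we have $ig_i=g_{i+1}+\sum_{k<i}g_k$. The differences $d_i=g_{i+1}-g_i$ therefore satisfy $d_i=\sum_{k<i}kd_k$, which gives $d_i=i!\,d_1/2$ for $i\ge2$. Since $d_l\le1$, we obtain $g_2=d_1\le2/l!$.

A walk started at $u_1$ thus needs on average at least $h!/2$ steps to leave its ladder. Apply (M1) at the first node of a ladder whose stationary mass is at most $1/2$. This gives $K_{\mathcal G}\ge h!/4$, and the first claim follows from (6).

For the second claim, fix two nodes $i\ne j$. Let $g(v)$ be the probability that the walk from $v$ reaches $j$ before $i$, with $g(i)=0$ and $g(j)=1$. One of the sets $\{g<1/2\}$ and $\{g>1/2\}$ has at most $h$ elements. After exchanging $i$ and $j$ if necessary, it is $S=\{g<1/2\}$.

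Take a shortest path from $i$ to the complement of $S$, and let $i=s_1,\dots,s_k$ be its nodes in $S$. For $l<k$, all out-neighbors of $s_l$ lie in $S\setminus\{s_l,s_{l+2},\dots,s_k\}$, so there are at most $|S|-k+l$ of them. From $s_k$, the walk leaves $S$ with probability at least $1/|S|$.

The walk therefore follows $s_1,\dots,s_k$ and then leaves $S$ with probability at least $1/|S|!\ge1/h!$. This probability is also at least $q^{-h}$. Outside $S$ we have $g\ge1/2$, so $p_{ij}\ge1/(2\min(h!,q^h))$. Now apply (1) and Proposition 2. ∎

Among uniform protocols with polynomially many states, the best worst-case gap is thus $1/\lfloor n/2\rfloor!$ up to polynomial factors, and Algorithm 1 attains it. The simulations in [1] use random digraphs with 50 nodes. On the double ladder of that size, every uniform admissible protocol with at most 1000 states per node has gap below $3\times10^{-20}$.

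## V. Protocols with Arbitrary Outgoing Weights

### A. Derivation of the bound

If a node may favor some of its links, the digraph no longer determines the limiting weights up to scale. The protocol might then use feedback to steer weight through a ladder. We show that a slow network can still be built for each protocol.

**Proposition 4.** *Consider any admissible protocol with messages in $\mathbb R^b$, and let $q$ be an integer with $2\le q\le\Delta$. There are networks with arbitrarily large $n$, without self-loops or parallel links and with all in-degrees and out-degrees at most $q$, on which*
$$
\gamma(P)\le q^{-n/(1300\,b^3)}.
$$

*Proof.* Fix one rule for each pair of degrees up to $q$, and recall that $m=2b+1$. The construction has an integer parameter $a\to\infty$. Implied constants may depend on the protocol and on $q$.

*Step 1: a stage that always reduces the weight.* Let $J$ be the least power of $q$ with $J\ge m^2$. The complete $q$-ary tree with one input and $J$ outputs has $(J-1)/(q-1)<2m^2$ nodes. By (4), in every network containing this tree, the vector $w$ of its limiting output weights lies in one fixed subspace of dimension at most $m$.

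The orthogonal projection $\Pi$ onto this subspace has trace at most $m$, so $\Pi_{ii}\le m/J$ for some $i$. Since the weights are positive,
$$
w_i\le\sqrt{\Pi_{ii}}\,\|w\|_2\le J^{-1/4}\sum_jw_j\le q^{-1/4}\sum_jw_j.
$$
Call output $i$ the *main output*, and the others *side outputs*.

A *diamond* consists of a fork and a merge, joined by one direct link and by one path through a relay. A *stage* is a diamond followed by the tree. In every network, the main output of a stage carries at most $q^{-1/4}$ times its input weight.

Let $H(z)$ be the transfer matrix from the input of a stage to its main output. Write $H=H'+H''$ according to the two paths through the diamond. Join $l$ stages in a cycle, and remove one of the two links entering the merge of the first diamond. This frees an input, so the result is a fragment. With the external links cut, the return matrix of the link entering the first stage is $H^{l-1}H'$ or $H^{l-1}H''$. Lemma 1(b) gives $|\operatorname{tr}H^l|\le2b$ for all $l$ and $|z|>1$. Hence
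$$
\rho(H(z))\le1\qquad(|z|>1). \tag{7}
$$

*Step 2: traps.* For $a\ge m$, the *trap* $X_a$ is the following fragment with one input and one output.

- The input enters a merge, called the *entry*. It is followed by $a+m$ stages joined through their main outputs.
- The side outputs of the first $a$ stages return to the second input of the entry. For each of the $J-1$ side positions, the $a$ corresponding links are collected by a tree with in-degrees at most $q$, depth $O(\log a)$ and at most $a/(q-1)+O(\log a)$ nodes. A fixed tree then joins the $J-1$ roots.
- All remaining outputs pass through relays and are merged into the output of the trap.

A trap has no parallel links, and it has at most $(4m^2+3)a+O(\log a)$ nodes.

In a network containing $X_a$, let $w$ be its limiting input weight and $w_l$ the limiting weight after $l$ stages. Balance gives $w_a=w$. We claim that, for a constant $\Lambda$,
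$$
q^{(a-m)/4}\,w\ \le\ w_m\ \le\ \Lambda^{a-m}\,w. \tag{8}
$$

The left inequality follows from Step 1. For the right one, consider a chain of $m$ stages. The weights after $0,1,\dots,m$ stages are $m+1$ linear functionals on $\mathbb R^m$, so they satisfy a fixed nontrivial linear relation. Let $r$ be the least index that occurs in it. Positivity of the weights forces $r<m$.

For $m\le l<a$, apply the relation to the $m$ stages that follow stage $l-r$. It expresses $w_l$ as a fixed combination of $w_{l+1},\dots,w_{l+m-r}$. These weights are decreasing, so $w_l\le\Lambda w_{l+1}$. This proves (8).

*Step 3: a large gain.* Connect traps $X_{a_1},\dots,X_{a_k}$ in series. Let $\phi_j$ be the functional in (4) that gives the weight $w_m$ of the $j$th trap from the signature at the start of the series. Fix a longest series for which $\phi_1,\dots,\phi_k$ are linearly independent. Necessarily $1\le k\le m$.

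Append any trap $X_a$, and let $\phi^{(a)}$ be its functional. By maximality, $\phi^{(a)}$ is a combination of $\phi_1,\dots,\phi_k$, with coefficients that are $O(\|\phi^{(a)}\|)$.

Close the series into a ring. All traps then have the same input weight $w>0$. By (8), each $\phi_j$ takes a value $O(w)$, whereas $\phi^{(a)}$ takes a value of at least $q^{(a-m)/4}w$. Hence
$$
\|\phi^{(a)}\|\ge q^{a/4-O(1)}. \tag{9}
$$

*Step 4: the gain must come from the loop.* Return to the open series. Let $L_a$ be the return matrix of the link leaving the entry of $X_a$, and put $D_a=\det(I-L_a)$. By (3),
$$
D_a(1+s)=\eta_as^\mu+\eta_a's^{\mu+1}+\cdots,\qquad\eta_a\ne0,\quad0\le\mu\le b,
$$
where $\mu$ may depend on $a$.

Call a sequence of rational matrices, indexed by $a$, *tame* if the following holds for every $\epsilon>0$. For all sufficiently small $r>0$, independent of $a$, its terms have no poles in $0<|z-1|\le r$ and are $O(2^{\epsilon a})$ on $|z-1|=r$. Sums and products of two tame sequences are tame. By Cauchy's estimates, any fixed Laurent coefficient at $z=1$ of a tame sequence has norm at most $2^{o(a)}$.

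By (7), the characteristic polynomial of $H(z)$ has coefficients that are regular at $z=1$, and its roots there have modulus at most one. On small circles about $z=1$ we therefore have $\rho(H(z))<2^{\epsilon}$. By compactness, $\|H^l\|=O(2^{\epsilon l})$ on each such circle.

Let $\hat y$ be the input of the series. The message $\hat y_*$ leaving the entry of $X_a$ satisfies
$$
\hat y_*=L_a\hat y_*+R\hat y+g_a,
$$
where $R$ does not depend on $a$ and $g_a$ comes from the initial states. Both $L_a$ and $g_a$ are sums of $O(a^2)$ products. Each product consists of one power $H^l$ with $0\le l\le a$ and $O(\log a)$ factors from a fixed finite list. Thus $L_a$ and $g_a$ are tame.

By Cramer's rule, the transfer matrix and the initial-state response that define $\phi^{(a)}$ have entries of the form $Y_a/D_a$, with $Y_a$ tame. These quotients have at most simple poles by Lemma 1(c). So $Y_a(1+s)=Y's^{\mu-1}+Y''s^\mu+\cdots$, and
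$$
\frac{Y_a}{D_a}(1+s)=\frac{Y'}{\eta_a}\,s^{-1}+\Big(\frac{Y''}{\eta_a}-\frac{Y'\eta_a'}{\eta_a^2}\Big)+O(s).
$$
The numbers $Y'$, $Y''$ and $\eta_a'$ have modulus at most $2^{o(a)}$. By (4), $\|\phi^{(a)}\|\le2^{o(a)}\max(1,|\eta_a|^{-2})$. Together with (9), this gives
$$
|\eta_a|\le q^{-a/8+o(a)}. \tag{10}
$$

*Step 5: a slow mode.* Close a single trap $X_a$ on itself, with multiplier $\omega$ on the closing link. Let $P_\omega$ be the resulting matrix, $N_a=O(a)$ its dimension, and $F_a$ the return matrix of the closing link.

Cutting the closing link and the link leaving the entry makes the digraph acyclic. The characteristic polynomial is then $\det(zI-A)$. Two applications of (2) give
$$
\frac{\det(zI-P_\omega)}{\det(zI-A)}=D_a(z)\det(I-\omega F_a(z)). \tag{11}
$$
By (3), the last determinant is regular at $z=1$, with modulus at most $2^b$ there. Its average over the $(b+1)$th roots of unity is one. Fix such a root $\omega$ for which its value at $z=1$ is nonzero. At $z=1+s$, the function (11) then equals
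$$
\eta\,s^\mu\prod_{\lambda\in\sigma(P_\omega),\,\lambda\ne1}\Big(1+\frac s{1-\lambda}\Big)\Big/\prod_{\lambda\in\sigma(A),\,\lambda\ne1}\Big(1+\frac s{1-\lambda}\Big),\qquad|\eta|\le2^b|\eta_a|.
$$
Since $\rho(A)\le1$, every factor in the denominator has modulus at least one for $s>0$.

Our network is the ring of $b+1$ copies of $X_a$. Let $\gamma$ be its gap, which we may assume is positive. The ring is a lift of the closed trap, so its spectrum contains that of $P_\omega$. Hence $|1-\lambda|\ge\gamma$ for each $\lambda$ in the numerator. Take $s=\gamma/N_a$ and apply the lower bound in (3) to both factors on the right of (11):
$$
\Big(\frac{\gamma}{2N_a}\Big)^{2b}\le|\eta|\Big(1+\frac1{N_a}\Big)^{N_a}\le3\cdot2^b|\eta_a|.
$$
By (10), $\gamma\le q^{-a/(16b)+o(a)}$. The ring has
$$
n\le(b+1)(4m^2+3)a+O(\log a)\le78b^3a+O(\log a)
$$
nodes. Since $16\cdot78<1300$, the claim holds for all large $a$. ∎

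For fixed $b$, Propositions 3 and 4 match up to the constant in the exponent. Memory can affect the size from which the bound of Proposition 4 applies, but it does not enter the exponent.

### B. Illustrative Example

Proposition 2 does not extend to unequal weights. Consider the rules
$$
x[k+1]=\tfrac12x[k]+\tfrac12\sum_iy_i^-[k],\qquad y_o^+[k]=f_o\,x[k],\qquad x[0]=1.
$$
A node of out-degree one uses $f_1=1$. A node of out-degree $q\ge2$ uses $f_1=1-q^{-2}$ and shares the remainder equally among its other links. The update matrix is $(I+Q')/2$ for an irreducible column stochastic matrix $Q'$, so the protocol is admissible.

On the double ladder, give every forward link the number one. The forward links form a Hamiltonian cycle, and $\prod_{q\ge2}(1-q^{-2})=1/2$. Hence $p_{ij}\ge1/4$ for all $i\ne j$, and (1) gives $K(Q')\le4n$. The calculation in Proposition 2 then yields a gap of at least $1/(8n^2)$. Unequal weights can thus remove a factorial slowdown on a favorably numbered digraph, although by Proposition 4 the same protocol is exponentially slow on other networks.

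## VI. Comparisons

### A. Weight balancing

The analysis in [1] expresses the rate of one iteration through its eigenvalues. Propositions 1–3 compare that iteration with every uniform admissible protocol and determine the worst case of the whole class. The factorial in [10] concerns the stationary distribution of one Markov chain. Here it limits the spectral gap of systems that are not assumed to be Markov chains.

For symmetric iterations with known spectral bounds, one memory register can raise a small gap to the order of its square root, and further registers in the same architecture add nothing [8]. Proposition 1 rules out such a gain on the double ladder for uniform admissible protocols with polynomially many states. The loss of stability of fixed second-order gains on long directed rings [9] is related to the mechanism of Lemma 1. In [8] and [9], however, coupling through a given matrix is assumed, whereas Lemmas 2 and 3 derive the presence of $Q$ from correctness and stability. The nonlinear methods of [3]–[6] lie outside our model.

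**Remark 2.** Correctness on digraphs of all sizes cannot simply be dropped. Suppose that only digraphs with at most $\bar n$ nodes matter, and that $b$ may depend on $\bar n$. Choose a real polynomial $p(X)=\sum_lp_lX^l$ with $p(1)=1$ that is divisible by $\det(XI-Q)/(X-1)$ for each of these finitely many digraphs. Let the nodes run $x^{(0)}\equiv\mathbf 1$ and $x^{(l+1)}[k+1]=Qx^{(l)}[k]$ for $l<\deg p$, and use the weights $\sum_lp_lx_j^{(l)}/\mathcal D_j^+$. Since $p(Q)\mathbf 1=n\pi$, balance is reached in finite time, and $\delta(P)=0$. This is the annihilating-polynomial idea of finite-time consensus [18].

### B. Bistochastic matrix formation

The off-diagonal entries of a bistochastic matrix form balanced weights. Our bounds therefore apply to any method that runs an admissible protocol and completes its weights with self-weights. They also apply if a bound on $n$ is used only to scale all initial states by a common factor, since this does not change $P$. The constant-gain iteration analyzed in [1, Proposition 3] is of this kind. The state-dependent gains of [1, Algorithm 2] are not covered.

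## VII. Conclusions and Future Directions

We have bounded the spectral gap of all linear time-invariant weight-balancing protocols with fixed message length that are stable and correct on digraphs of every size. With equal outgoing weights, the one-state iteration of [1] is optimal on each digraph up to a factor $4nN$, and the worst-case gap is factorially small for polynomially many states. With arbitrary outgoing weights and any finite memory, the worst-case gap is still exponentially small, already when all degrees are at most two.

We do not know whether the factor $4nN$ can be replaced by a constant, or whether the exponent in Proposition 4 must depend on $b$. It also remains open how long the messages must be for a known bound on the network size to allow an inverse polynomial gap.
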